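# Beyond the curse of scale-freeness: Positive gap floors for multi-start methods on random traveling salesman problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper proves that two broad classes of multi-start methods cannot close the gap to the optimum on the Euclidean traveling salesman problem with $N$ uniformly random cities. The first class alternates 2-opt descents, in which negligible gains are postponed, with arbitrary exchanges of at most $q$ edges. With probability exponentially close to one, every tour that such a search can ever reach has relative gap at least $q^{-O(q)}$. This holds for all kicks, all acceptance rules and unlimited running time. The second class contains chained Lin–Kernighan search with nearest-neighbor lists, unbounded depth and random-walk kicks, and it also has a positive gap floor. In both classes, passing below the floor requires exponentially many restarts. The results need no extreme-value or complexity-theoretic assumption. The main tool is a local configuration of cities whose suboptimal route is restored by local search after every kick.

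**Keywords:** multi-start method; iterated local search; $k$-opt; Lin–Kernighan; traveling salesman problem (TSP); curse of scale-freeness

**Mathematics Subject Classification:** 90C27; 90C59; 60D05

## 1 Introduction

This paper aims to decide, for a concrete large-scale problem, whether multi-start methods can close the gap to the optimal value. Masuyama, Dan and Umetani (2025) studied random multi-start (RMS), which runs local search from independent initial solutions. Assuming that the resulting objective values lie in a maximum domain of attraction, they showed that the expected relative gap decays at best like a power of the number of trials. They called this the *curse of scale-freeness*. They also tested iterated local search (ILS), which repeatedly perturbs, or *kicks*, a good solution. Its gap curve on TSP instances flattened out, and they expected other multi-start methods to be cursed as well. Their theory does not cover ILS, and it does not determine how the exponent depends on the problem size.

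We analyze the algorithms directly. Algorithm 1 contains both RMS and ILS, with any acceptance rule. Its initial tours and permitted steps are specified in Section 2.

> **Algorithm 1** Multi-start search with $n$ trials
>
> 1. Begin each trial with an independently generated initial tour $T_0$.
> 2. For as long as desired, select a tour already visited in this trial and apply a permitted step to it.
> 3. Return the shortest tour visited in any trial.

**Assumption 1.1** The set $V$ of cities consists of $N$ independent uniform points in $[0,\sqrt N]^2$. We write $\ell(T)$ for the Euclidean length of a tour $T$, $\ell^*$ for the optimal length, and $\Delta(T)=(\ell(T)-\ell^*)/\ell^*$ for the relative gap.

Earlier work on $k$-opt in this model gives upper bounds. Chandra, Karloff and Tovey (1999) showed that 2-optimal tours have bounded gap. By Cohen-Addad and Mathieu (2015, Theorem 3.1), local search with exchanges of $q$ edges achieves gap $O(q^{-1/2})$. In the other direction, Lourenço, Martin and Stützle (2003, Section 2.2) describe the empirical rule that random restarts remain a fixed percentage above the optimum. Ochoa and Veerapen (2016) found experimentally that the local optima visited by ILS separate into several funnels.

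The closest rigorous result is due to Frieze and Pegden (2016). Assuming $\mathrm P\ne\mathrm{NP}$, they proved a positive gap for a class of heuristics that includes nearest neighbor, greedy and nearest insertion. (They call these heuristics "scalefree," in an unrelated sense.) Their Section 5 asks whether the result extends to $k$-opt and Lin–Kernighan. The existence of bad local optima, known for specially designed instances since Papadimitriou and Steiglitz (1978), does not answer this question. One must show that the search enters a bad region and then never leaves it.

**Summary of the gap floors:** Define the *floor* of a trial as the smallest gap among all tours reachable from $T_0$ by permitted steps. The following statements hold with probability exponentially close to one.

1. For 2-opt descents that postpone negligible gains, combined with arbitrary exchanges of at most $q$ edges at 2-optimal tours, the floor is at least $q^{-Cq}$ (Theorem 3.1).
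2. For Lin–Kernighan moves and kicks based on nearest-neighbor lists, the floor is at least a positive constant, for every depth and pivot rule (Theorem 3.2).
3. In both cases, exponentially many trials are needed to pass below these bounds (Corollary 3.3).

For these methods the situation is therefore worse than a power law, because the gap does not tend to zero. We also obtain the conclusion sought by Frieze and Pegden for the corresponding versions of $k$-opt and Lin–Kernighan, without assuming $\mathrm P\neq\mathrm{NP}$.

We take from Frieze and Pegden (2016, 2017) the strategy of finding linearly many approximate copies of a layered configuration in a random instance. The device of surrounding it by a dense net of points also appears in their 2017 paper. Our innermost layer resembles the deceptive trap functions of evolutionary computation (Deb and Goldberg, 1993). The new ingredient is a trap that survives every permitted step, whatever the rest of the tour does.

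Section 2 defines the algorithms, and Section 3 states the main results. Section 4 explains the traps and relates the results to the curse of scale-freeness. Section 5 discusses the limits of the results. The proofs are in the appendices.

## 2 Preliminaries

This section has two parts. Section 2.1 defines the permitted steps, and Section 2.2 defines the initial tours. We fix $\alpha\in(0,1]$ and integers $r\ge1$, $K\ge3$ and $k\ge2$. Unless stated otherwise, constants depend only on these four parameters. We write $|xy|$ for the distance between $x$ and $y$, and $|x|$ for the norm of $x$.

### 2.1 Two classes of steps

An *exchange* replaces some edges of a tour so that another tour results. The *2-move* on edges $u\to v$ and $x\to y$ of an oriented tour replaces them by $ux$ and $vy$. By the triangle inequality, its *gain* satisfies
$$
|uv|+|xy|-|ux|-|vy|\le 2\min\{|uv|,|xy|\}. \tag{2.1}
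$$
For adjacent edges the move changes nothing and has gain zero. Let $G(T)\ge0$ be the largest gain of a 2-move on $T$. The tour is *2-optimal* if $G(T)=0$.

A 2-move is *admissible* if its gain is positive and at least $\alpha\min\{G(T),1\}$.

**Definition 2.1 (Class A)** Let $q\ge2$. A step of class A is either an admissible 2-move or, when the current tour is 2-optimal, an arbitrary exchange of at most $q$ edges.

Best improvement uses only admissible moves. So does any other pivot rule that never takes a gain below $\alpha$ while a gain more than $1/\alpha$ times as large is available. The exchanges may lengthen the tour and may involve distant cities. They include the double-bridge kicks of Martin, Otto and Felten (1991), all $q$-opt moves, and Lin–Kernighan moves of bounded depth.

Let $\Gamma$ be the graph that joins two cities whenever one is among the $K$ nearest neighbors of the other.

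**Definition 2.2 (Class B)** A step of class B is an exchange, of any size and any gain, that satisfies one of the following conditions:

(i) at most one added edge lies outside $\Gamma$;

(ii) some connected component of $\Gamma$ contains an endpoint of every removed edge.

Condition (i) covers Lin–Kernighan moves of any depth with nearest-neighbor lists, the exception being the closing edge. Condition (ii) covers kicks located by random walks in $\Gamma$; see Applegate, Cook and Rohe (2003) for random-walk kicks.

### 2.2 Initial tour generators

We consider the three kinds of generator tested by Masuyama et al. (2025), who take $r=3$.

- **NN** starts from a fixed or uniformly random city. It repeatedly moves to a city drawn uniformly from the $r$ nearest unvisited ones.
- **GR** repeatedly adds an edge drawn uniformly from the $r$ shortest *feasible* edges, that is, new edges that create no subtour and no vertex of degree three.
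- **RA** draws a uniformly random tour and performs one random-order descent with neighbor lists. For class A, each move is drawn uniformly from the admissible 2-moves that add an edge of $\Gamma$. For class B, it is drawn uniformly from the improving sequential moves of at most $k$ edges. The descent stops when no such move remains, and $T_0$ is its result.

Here a *sequential move* removes $t_1t_2,\dots,t_{2j-1}t_{2j}$ and adds the edges $t_2t_3,\dots,t_{2j-2}t_{2j-1}$ of $\Gamma$ together with $t_{2j}t_1$. At any step, NN and GR may use fewer than $r$ of the best options. For $r=1$ they are the classical nearest-neighbor and greedy heuristics.

## 3 Gap floors of multi-start methods

This section states the two main theorems and then applies them to restarts and to $k$-opt. Let $\Phi_{\rm A}(T_0)$ and $\Phi_{\rm B}(T_0)$ be the minimum of $\Delta(T)$ over all tours reachable from $T_0$ by steps of class A and class B, respectively. Throughout, $T_0$ comes from any one of the three generators.

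**Theorem 3.1** *There is a constant $C$ with the following property. Let $q\ge2$, $\gamma=q^{-Cq}$ and $N\ge\gamma^{-2}$. With probability at least $1-e^{-\gamma N}$, the instance $V$ satisfies*
$$
\mathsf P\big(\Phi_{\rm A}(T_0)<\gamma\mid V\big)\le e^{-\gamma N}. \tag{3.1}
$$

**Theorem 3.2** *There is a constant $\gamma>0$ such that, for $N\ge\gamma^{-2}$ and with probability at least $1-e^{-\gamma N}$, the instance $V$ satisfies*
$$
\mathsf P\big(\Phi_{\rm B}(T_0)<\gamma\mid V\big)\le e^{-\gamma N}. \tag{3.2}
$$

*Proof.* See Appendix A. ∎

The theorems concern all reachable tours. They therefore apply even if the steps are chosen by someone who knows an optimal tour.

**Corollary 3.3** *Suppose that $V$ satisfies (3.1) or (3.2). Let $\Delta_n$ be the gap returned by Algorithm 1 with $n$ trials and steps of the corresponding class. However long the trials run,*
$$
\mathsf P(\Delta_n<\gamma\mid V)\le ne^{-\gamma N},\qquad
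\mathsf E[\Delta_n\mid V]\ge\gamma\,(1-ne^{-\gamma N}). \tag{3.3}
$$

*Proof.* Take a union bound over the initial tours. ∎

**Corollary 3.4** *Fix $q\ge2$. Run $q$-opt from $T_0$ in variable-neighborhood order: apply a best 2-move if an improving one exists, and otherwise apply any improving exchange of at most $q$ edges. With probability $1-e^{-\Omega(N)}$, where the implied constant also depends on $q$, the final tour has gap at least $q^{-Cq}$. In particular, best-improvement 2-opt from the greedy or nearest-neighbor tour is not asymptotically optimal.*

*Proof.* Every step belongs to class A. ∎

**Remark 3.5** In Theorem 3.1, $q$ may grow with $N$. With probability tending to one, no optimal tour is reachable when $q\le c\log N/\log\log N$, for a suitable constant $c>0$.

## 4 Understanding the gap floor

This section views the floor from two sides. Section 4.1 identifies the local structures that cause it, and Section 4.2 compares it with the curse of scale-freeness.

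### 4.1 Traps that repair themselves

Place disjoint square *cells* of side 12 in the right half of $[0,\sqrt N]^2$. For large $N$ there is room for at least $N/400$ of them. When we examine a cell, we take its center as the origin.

A *pattern* is a finite point set with a tolerance $\zeta>0$, such that the disks of radius $\zeta$ about its points are disjoint and lie in the cell. A cell is a *site* if each disk contains exactly one city and the cell contains no other city.

**Proposition 4.1** *For each class of steps there are a pattern, a number $\beta>0$, and a condition under which a tour is said to* lock *a site, with the following properties.*

*(i) A locked site remains locked after every step of the class.*

*(ii) A tour that locks $\nu$ sites has length at least $\ell^*+\beta\nu$.*

*For class A the pattern has $O(q)$ points, $\zeta=\Omega(q^{-4})$ and $\beta=\Omega(q^{-3})$. For class B these three quantities are constants.*

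*Proof.* See Appendices B.1–B.3. ∎

The pattern for class A has three layers. The outer layer is a dense circle of cities, the *fence*. If a foreign edge threatens the center, a relatively large gain appears at the fence, and this makes moves at the center inadmissible. Inside the fence, two *guards* fix the directions from which the center is entered.

The center is a chain of pairs of cities. Each pair can be traversed in two ways, which we regard as spins $\pm1$. The all-minus route is shorter than the all-plus route. However, a single block of plus spins drives every descent back to all-plus. The chain has $q+1$ blocks, and a kick can damage only $q$ of them.

The next proposition shows that the generators lock many sites. Let $Z=[0,\sqrt N/10]^2$. Here and in Appendix A, we put $q=2$ for class B.

**Proposition 4.2** *Let $N$ be sufficiently large, and fix an instance with at least $N/200$ cities in $Z$. There is $p\ge e^{-O(q)}$ such that, among any $\nu\ge2$ given sites, $T_0$ locks at least $p\nu$ with probability at least $1-2\exp(-p\nu^2/N)$.*

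*Proof.* See Appendix B.4. ∎

### 4.2 The gap floor in relation to the curse of scale-freeness

The power-law formulas of Masuyama et al. (2025) measure the gap from the best value that a trial can attain, whereas their experiments measure it from the optimum. Our results concern the latter.

For RMS, the theorems bound the proportion of trials with gap below $\gamma$ by $e^{-\gamma N}$. This restricts the exponent of any power law. Suppose that $\mathsf E[\Delta_n\mid V]\le An^{\xi}$ for all $n$, where $\xi<0$. Taking $n=\lfloor e^{\gamma N}/2\rfloor$ in (3.3) gives
$$
|\xi|\le\frac{\log(2A/\gamma)}{\gamma N-2}.
$$
For fixed $q$ and bounded $A$, the exponent is thus $O(1/N)$.

For ILS, the best gap in a run converges to a limit of at least $\gamma$. Its half-life therefore eventually becomes infinite, and no way of scheduling or accepting the kicks changes this.

Within class A, the floor can be lowered by enlarging the exchanges. Theorem 3.1 and the result of Cohen-Addad and Mathieu (2015) place it between $q^{-Cq}$ and $O(q^{-1/2})$. A power law reappears here. There are $t_q=2^{q-1}(q-1)!$ ways to join $q$ tour segments into a tour, and $q^{-Cq}\ge t_q^{-C'}$ for a constant $C'$. Hence the floor decays at best like a power of the number of exchange types available.

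## 5 Concluding remarks

We have shown that two broad classes of multi-start methods stay a fixed fraction above the optimum on random Euclidean instances. Unlimited kicks do not remove this gap, and neither does a subexponential number of restarts.

The results have two limitations. First, the traps are rare, so our constants are far smaller than the gaps observed in practice. Second, some variants lie outside both classes. These include full-neighborhood first improvement that accepts arbitrarily small gains at any time, full $q$-opt that does not give 2-moves priority, and Lin–Kernighan with quadrant or Delaunay lists. Best improvement applied directly to a uniformly random tour is also not covered. Treating these variants, and finding the true order of the floor in $q$, remain open problems.

## Appendix A Proof of Theorems 3.1 and 3.2

Let the pattern of Proposition 4.1 have $n_0=O(q)$ points. Under a Poisson process of intensity one, the cells are sites independently, each with probability
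$$
p_0=e^{-144}(\pi\zeta^2)^{n_0}\ge q^{-O(q)}.
$$
By the Chernoff bound, there are fewer than $p_0N/800$ sites with probability at most $e^{-p_0N/3200}$. The Poisson process has exactly $N$ points in the square with probability at least $1/(3\sqrt N)$. Under Assumption 1.1, the same event therefore has probability at most $3\sqrt N e^{-p_0N/3200}$. Moreover, $Z$ contains at least $N/200$ cities except with probability $e^{-\Omega(N)}$.

Fix an instance outside these two exceptional events. By Proposition 4.2, $T_0$ locks at least $pp_0N/800$ sites, except with probability $2\exp(-pp_0^2N/800^2)$. By Proposition 4.1, every reachable tour then exceeds $\ell^*$ by at least $\beta pp_0N/800$. Finally, $\ell^*=O(N)$ for every instance (Few, 1955).

All the coefficients of $N$ in these lower bounds and exponents are at least $q^{-O(q)}$. Take $\gamma=q^{-Cq}$ with $C$ sufficiently large. Then $N\ge\gamma^{-2}$ ensures that $N$ is large and that $\gamma N\ge\sqrt N$, which absorbs the prefactors. Both theorems follow. ∎

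## Appendix B Proofs of propositions

### B.1 The fence

If the angle $xyz$ equals $\pi-\theta$, then
$$
|xy|+|yz|-|xz|=\frac{2|xy||yz|(1-\cos\theta)}{|xy|+|yz|+|xz|}\ge\frac{1-\cos\theta}{2}\min\{|xy|,|yz|\}. \tag{B.1}
$$
Let $\omega(u,v)=|u|+|v|-|uv|$ be the cost of a detour through the origin.

Let $M$ be a sufficiently large odd constant, and put $a=2\pi/M$. Both patterns contain the $M$ points of the unit circle with arguments $(8j+1)\pi/(4M)$, and both have $\zeta\le a^2$. The corresponding cities form the fence $F$. For both patterns, every city outside $F$ has norm at most $1/10$ or at least $4$.

**Lemma B.1** *If a tour $T$ has an edge $uv$ with $|v|\ge4$ and $\omega(u,v)\le a^2$, then $G(T)>a^2$.*

*Proof.* The constants in this proof are absolute. Suppose that $G(T)\le a^2$. Orient the edge as $u\to v$, and put $e=v/|v|$. Choose two fence cities $x,y$ within $2a$ of $e$, and let $x',y'$ be their successors. Neither $x$ nor $y$ equals $u$, since $\omega(x,v)$ and $\omega(y,v)$ exceed 1.

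The city $x$ lies within $2a$ of the segment from the origin to $v$, away from both ends. Pythagoras' theorem gives $|x|+|xv|\le|v|+5a^2$, and hence $|ux|+|xv|\le|uv|+6a^2$. The move on $u\to v$ and $x\to x'$ has gain at most $a^2$, so
$$
|vx|+|xx'|-|vx'|\le7a^2 .
$$
Since $|xx'|\ge a/2$, (B.1) shows that the direction of $x'-x$ is within $O(\sqrt a)$ of the direction of $x-v$, and hence of $-e$.

A fence city in such a direction from $x$ is at distance nearly 2. Every city outside $F$ is at distance at least $0.8$ from $x$. Thus $|xx'|\ge1/2$. The same conclusions hold for $y\to y'$.

Translate $yy'$ so that it starts at $x$, and apply (B.1) to the two nearly parallel segments. It follows that the move on $x\to x'$ and $y\to y'$ has gain at least $1/2-O(a)-2|xy|>a^2$, a contradiction. ∎

### B.2 Proof of Proposition 4.1 for class A

**The pattern.** Put
$$
\kappa=\frac{1-\cos(a/20)}4,\quad \sigma=\frac{\alpha\kappa}{100},\quad \rho=\sigma^2,\quad
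\Lambda=\frac2\alpha,\quad m=3(q+1),\quad \lambda=\frac{\rho}{\Lambda m}.
$$
Note that $\kappa\le a^2$. We describe the inner points in *core units*, in which all lengths are divided by $\lambda$.

Choose $x_0<\dots<x_{m+1}$ with $x_{m+1}=-x_0=\sigma/\lambda$ and $x_m=-x_1$. For $1\le i<m$, let the width $d_i=x_{i+1}-x_i$ be $\Lambda$ if $3\mid i$ and $1$ otherwise. The remaining widths satisfy $\Lambda\le d_0=d_m=O(m)$. We call the intervals of width 1 *narrow* and the others *wide*.

Let $h_i=\Lambda^{-1/2}$ if $i\equiv2\pmod 3$, and $h_i=\Lambda^{1/2}$ otherwise. Then $h_ih_{i+1}=d_i$ for $1\le i<m$. Let $b_i=1/(8m)$ for $i<m$, and $b_m=-3/4$. Put $\varepsilon=\varepsilon_0/m$ for a sufficiently small constant $\varepsilon_0$. The pattern consists of the fence and the points
$$
P_i(s)=\big(x_i+s\varepsilon^2b_i,\ s(-1)^i\varepsilon h_i\big),\qquad 1\le i\le m,\ s=\pm1,
$$
$$
L=(x_0,0),\qquad R=\big(x_{m+1},\,(-1)^m\varepsilon d_m/h_m\big).
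$$
The tolerance is $\varepsilon^2/(1000m)$ in core units, so that $\zeta=\Theta(m^{-4})$.

We give each city of a site the name of its pattern point. The pair $P_i(\pm1)$ is *column* $i$, and the columns form the *core* $Q$. The guards are $L$ and $R$, and $I=Q\cup\{L,R\}$.

For small $\varepsilon_0$, every city of $I$ is within $\delta=\alpha/100$ core units of its *nominal position* $(x_i,0)$. In the original units, $Q$ lies within $\rho$ of the origin, and the guards lie within $\rho$ of $(\mp\sigma,0)$.

**Isolation of the core.** The next lemma uses the original units.

**Lemma B.2** *Suppose that $G(T)\le4\rho/\alpha$. Then $T$ visits $I$ in a single subpath, whose ends are $L$ and $R$. If an improving 2-move removes an edge of this subpath, then both of its removed edges belong to the subpath.*

*Proof.* The direction of a fence city differs by at least $a/10$ from each coordinate half-axis. Since $M$ is odd, it also differs by at least $a/10$ from the opposite direction of every fence city. By (B.1),
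$$
\omega(u,u')\ge\kappa,\qquad \omega(u,g)\ge\kappa\sigma\qquad(u,u'\in F,\ g\in\{L,R\}). \tag{B.2}
$$
All cities of $I$ have norm at most $2\sigma$, and $G(T)\le\kappa/2$.

An edge with an endpoint in $I$ has $\omega\le4\sigma\le a^2$. By Lemma B.1, its other endpoint lies in $I\cup F$. If the tour entered $I$ twice, the move on the two entering edges would have gain at least $\kappa-8\sigma>\kappa/2$. Hence $I$ is visited in one subpath.

Let $u\in F$ and $x\in Q$, let $g$ be a guard, and let $y$ be a core city or the other guard. In both cases $|gy|-|xy|\ge|g|-5\rho$. By (B.2),
$$
|ux|+|gy|-|ug|-|xy|\ge\kappa\sigma-6\rho>4\rho/\alpha. \tag{B.3}
$$
Suppose that the subpath is entered by $u\to x$ with $x\in Q$. Let $g$ be its first guard and $y$ the successor of $g$. The left side of (B.3) is then the gain of a 2-move, which is impossible. Reversing the orientation shows that both ends are guards.

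Now consider a 2-move that removes exactly one edge of the subpath. If the other removed edge has no endpoint in $I$, it has $\omega\ge\kappa$, by (B.2) or Lemma B.1. The gain is then at most $8\sigma-\kappa<0$. Otherwise, orient the tour so that the other edge is the entering edge $u\to g$. The move is then trivial, or its gain is the negative of the left side of (B.3). It is not improving in either case. ∎

**Spins.** We now work in core units. Call a path from $L$ to $R$ through $Q$ *monotone* if it visits the columns in order. Such a path gives column $i$ the *spin* $s_i$ when it visits $P_i(-s_i)$ first and $P_i(s_i)$ second. Flipping one spin is a 2-move.

Expand $\sqrt{X^2+Y^2}=X+Y^2/(2X)+O(Y^4/X^3)$ and use $h_ih_{i+1}=d_i$. With numbers $c_i$ that do not depend on $s,s'$, we obtain
$$
\begin{aligned}
|L\,P_1(-s)|&\approx c_0-\varepsilon^2b_1s,\\
|P_i(s)\,P_{i+1}(-s')|&\approx c_i-\varepsilon^2(ss'+b_is+b_{i+1}s'),\\
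|P_m(s)\,R|&\approx c_m-\varepsilon^2(1+b_m)s.
\end{aligned} \tag{B.4}
$$
In each line the expansion error is $O(\varepsilon^4m)$, and the tolerance adds at most $\varepsilon^2/(500m)$. For small $\varepsilon_0$, the total error is at most $\varepsilon^2/(100m)$.

Up to these errors, a monotone path has length $\mathrm{const}+\varepsilon^2H$, where
$$
H=-\sum_{i<m}s_is_{i+1}-\frac1{4m}\sum_{i<m}s_i+\frac{s_m}2 .
$$
This has two consequences.

**(S1)** If a column has a neighboring column of spin $+1$, the path is strictly shorter when its own spin is $+1$. Indeed, the difference in $H$ is at least $1/(2m)$, and only four error terms are involved.

**(S2)** The all-minus path is shorter than the all-plus path by at least $\varepsilon^2/3$. Indeed, the difference in $H$ is $1-(m-1)/(2m)>1/2$, and the errors total at most $\varepsilon^2/25$.

For $1\le j\le q+1$, *block* $j$ consists of the columns $3j-2$, $3j-1$ and $3j$. Its *edges* are the five edges of the all-plus path between its six cities. A block is *intact* if the tour contains all five. We say that a tour **locks** the site if at least one block is intact.

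**Nominal gains.** The *nominal gain* of a 2-move inside the $L$–$R$ path is its gain computed from the nominal positions. It differs from the true gain by at most $8\delta$. An interval of width $d_i$ contributes to it as follows:

- $2d_i$ if both removed edges cross the interval in the same direction;
- $-2d_i$ if the removed edges lie on opposite sides of the interval;
- zero otherwise.

The first two cases cannot occur in the same move. An interval that is crossed more than once is crossed twice from left to right. Therefore
$$
\text{if the $L$–$R$ path crosses interval $i$ more than once, then } G(T)\ge2d_i-8\delta. \tag{B.5}
$$

**Lemma B.3** *No admissible 2-move removes an edge of an intact block.*

*Proof.* Suppose that one does. By (2.1), its gain in the original units is at most $4\rho<\alpha$. Admissibility then implies that $G(T)$ is at most $1/\alpha$ times this gain. Thus Lemma B.2 applies, and both removed edges lie on the $L$–$R$ path.

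In core units a block edge has length at most $1+2\delta$. Hence $G(T)\le2(1+2\delta)/\alpha<2\Lambda-8\delta$. By (B.5), every wide interval is crossed exactly once. The path therefore enters the block from the left, follows its five edges, and leaves to the right.

If the block is traversed from left to right, each of its narrow intervals is crossed once. If it is traversed from right to left, each is crossed leftward only by the block's own edge. In both cases, no other edge crosses an interval in the same direction as a block edge. The nominal gain of our move is therefore either zero or at most $-2$. Since the true gain is positive, the nominal gain is zero.

It follows that $G(T)\le8\delta/\alpha<2-8\delta$, and by (B.5) the path is monotone. The new path has the same nominal length, so it is monotone too. The reversed subpath must then be a single column, and this column belongs to the intact block. But the column and one of its neighbors both have spin $+1$. By (S1), the flip lengthens the tour, a contradiction. ∎

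**Lemma B.4** *If a 2-optimal tour locks a site, then it contains the all-plus path of that site.*

*Proof.* By Lemma B.2 and (B.5), the tour contains a monotone path. The intact block supplies a spin $+1$. If some spin were $-1$, there would be a minus spin next to a plus spin. By (S1), flipping it would be an improving 2-move. ∎

We can now prove the proposition. Admissible moves preserve locking by Lemma B.3. At a 2-optimal tour, all $q+1$ blocks of a locked site are intact by Lemma B.4. An exchange of at most $q$ edges leaves one of them intact. This proves (i).

For (ii), apply best-improvement 2-opt to the given tour. The resulting tour is no longer, and it contains the all-plus path at each of the $\nu$ sites. Replace these paths by the all-minus paths. By (S2), this saves at least $\beta\nu$ in the original units, where $\beta=\lambda\varepsilon^2/3=\Theta(m^{-3})$. ∎

### B.3 Proof of Proposition 4.1 for class B

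The pattern consists of the fence, a copy of the fence enlarged by the factor 5, and $K+1$ points within $a^2/4$ of the origin. Take $\zeta\le a^2/4$ small enough to make the disks disjoint. Let $I$ be the set of the $K+1$ central cities. We say that a tour **locks** the site if exactly two of its edges leave $F$.

No edge of $\Gamma$ leaves $F$. Indeed, for large $M$, each city of the site has its $K$ nearest neighbors in its own layer. A city outside the cell is closer to $K$ cities of the outer circle than to any city of $F$.

The number of tour edges leaving $F$ is always positive and even. A step satisfying Definition 2.2(i) increases it by at most one, so it remains two. For a step satisfying Definition 2.2(ii), the component lies in $F$ or in its complement. Let $S$ be the other of these two sets. No edge inside $S$ is removed. The number of edges leaving $S$ equals $2|S|$ minus twice the number inside $S$, so it cannot increase. This proves (i).

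At a locked site, some edge joins $I$ to a city of norm at least 4. Otherwise at least two edges would join $F$ to $I$, and two more would join $F$ to the outside. Such an edge has $\omega\le a^2$. By Lemma B.1, every tour that contains it has $G>a^2$.

A tour that locks $\nu$ sites contains at least $\nu/2$ distinct edges of this kind. Apply best-improvement 2-opt. Each move removes two edges, so at least $\nu/4$ moves have gain greater than $a^2$. This proves (ii) with $\beta=a^2/4$. ∎

### B.4 Proof of Proposition 4.2

**The generator NN.** Condition on the starting city, and discard the site that contains it, if there is one. Attach an independent uniform variable to each city, and use it to make the choice at that city. Arrange that a value at most $1/r$ selects the nearest unvisited city. The events that all variables of a site are at most $1/r$ are independent, and each has probability at least $e^{-O(q)}$. By the Chernoff bound, it suffices to show that this event locks the site.

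For class B, the tour runs around the whole fence once it has reached it. Hence the site is locked.

For class A, every outside city is closer to $r$ fence cities than to any city of $I$. The site is therefore first entered at the fence, and it is exhausted before it is left. So $I$ is first reached by a nearest-city step from some $u\in F$.

The direction of $u$ is at least $a/10$ away from the vertical. One guard is thus at distance at most $|u|-\sigma a/20+2\rho<|u|-\rho$ from $u$, and the step leads to a guard. From there the tour visits the columns one after another. By (B.4), the first column visited receives spin $+1$, because $b_1>0$ and $1+b_m>0$. Each later column copies the preceding spin, because $|b_i|\le3/4$. All these margins exceed the errors in (B.4). The result is the all-plus path, traversed in one direction or the other.

**A concentration lemma.** For GR and RA, the choices at different sites are interleaved. The following lemma handles this dependence.

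**Lemma B.5** *Consider a process of bounded duration in which each action is drawn uniformly from a finite list determined by the past. There are $\nu$ sites, all initially active and at stage 0. Assume the following.*

- *Each listed action concerns at most $D$ active sites.*
- *If some listed action concerns an active site, then at most $D$ do, and one of them is designated for that site.*
- *The designated action advances the site by one stage. Any other action that concerns it makes it fail.*
- *A site succeeds on reaching stage $J$. It ceases to be active when it fails or succeeds, and no site is active at the end.*

*Then at least $c\nu$ sites succeed with probability at least $1-e^{-c\nu}$, where $c=c(D,J)>0$.*

*Proof.* Put $\theta=4D+1$ and $t=1/(D\theta^J)$. Let $W$ be the sum of $\theta^{\rm stage}$ over the sites that have not failed. An action increases $W$ by some $u$ through advances and decreases it by some $v$ through failures, where $0\le u,v\le1/t$. We have
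$$
e^{-t(u-v)}-1\le(e^{tv}-1)+(e^{-tu}-1)\le2tv-tu/2 .
$$
Sum this over the list. A concerned site at stage $j$ contributes at most $t\theta^j\big(2D-(\theta-1)/2\big)=0$. Thus $e^{-tW}$ is a supermartingale.

Initially $W=\nu$. By Markov's inequality, its final value exceeds $\nu/2$ with probability at least $1-e^{-t\nu/2}$. This final value is $\theta^J$ times the number of successes. ∎

For each site, fix a target path $\Pi=f_0f_1\cdots f_J$. For class A, it is formed by the five edges of the first block. For class B, it is formed by $M-1$ sides of the fence polygon. In both cases $J$ is a constant, and a tour that contains $\Pi$ locks the site. Since $K\ge3$, the edges of $\Pi$ belong to $\Gamma$.

**The generator GR.** Say that an edge concerns a site if it has an endpoint on $\Pi$. Designate the shortest feasible edge of this kind. It is on the list whenever any such edge is. Lemma B.5 applies with $D=\max\{r,2\}$. No site is active at the end, because a tour has more than $J$ edges that meet $\Pi$.

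For class B, the $J$ designated edges are sides of the polygon, and they form a path through all of $F$. For class A, the first three are the edges inside the three columns. The next two are $P_1(1)P_2(-1)$ and $P_2(1)P_3(-1)$. Indeed, by (B.4) each of these is the shortest edge joining its two columns. Choosing it makes the other edges joining those columns infeasible and leaves the second one feasible. In both classes, success locks the site.

**The generator RA.** Call a site *ready* if, in the uniformly random tour, all tour neighbors of the cities of $\Pi$ lie in $Z$. For large $N$, this has probability at least a constant $c_1>0$.

Transposing two cities changes the number of ready sites by at most 6. Reveal the random permutation one entry at a time and apply the Azuma–Hoeffding inequality. It shows that at least $c_1\nu/2$ of the given sites are ready, except with probability $\exp(-\Omega(\nu^2/N))$.

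We apply Lemma B.5 to the ready sites and the descent of RA. A move concerns a site if it removes an edge with an endpoint on $\Pi$. A city is among the $K$ nearest neighbors of at most $6K$ others, as one sees from six cones of angle $\pi/3$. Hence the union of $\Gamma$ and the current tour has maximum degree at most $7K+2$. Each listed move is determined by a walk with at most $2k$ vertices in this graph. This gives a constant $D$.

At stage $j$, an active site has $f_0\cdots f_j$ as a subpath, and all other tour edges at the cities of $\Pi$ lead to $Z$. Orient the tour so that $f_j\to z$ with $z\in Z$. Let $z'\in Z$ be the successor of $f_{j+1}$. Designate the 2-move on these two edges, which adds $f_jf_{j+1}$ and $zz'$. Since the site lies in the right half of the square, its gain is at least
$$
0.8\sqrt N-1-0.15\sqrt N\ge1 .
$$
The move is therefore on the list for both classes, and it leads to stage $j+1$. In particular, the descent cannot stop while a site is active.

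A successful site is locked, and by Proposition 4.1(i) it stays locked for the rest of the descent. Lemma B.5 completes the proof. ∎
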